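\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\begin{document}

\title{Bounding Generalization Error Moments a Few Examples at a Time: The Unique Role of Chi-Square Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $m$-th moment of the generalization error depends only on the joint law of the hypothesis and $m$ training examples at a time. We ask whether it can be bounded, at the correct rate, from the information that the hypothesis carries about so few examples. For $m>2$, among mutual information and the power informations of all orders $t>1$, the answer is positive for exactly one measure: chi-square information. For even $m$, a single alternating sum of chi-square informations of at most $m$ examples bounds the $m$-th moment, with an optimal leading constant. It yields the rate $n^{-m/2}$ for the Gaussian sample mean, where the information in the whole training set is infinite. Every other order, smaller or larger than two, yields the rate $1/n$ for the second moment and nothing better for any higher moment. Indeed, for every fixed $k$, there is an algorithm that has exactly the same information as the sample mean on all sets of at most $k$ examples, yet overfits completely with probability of order $1/n$.
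\end{abstract}

\section{Introduction}

A learning algorithm generalizes when the risk of its output on the training set is close to its risk on the population. Since the work of Russo and Zou~\cite{RZ} and of Xu and Raginsky~\cite{XR}, the difference between these risks has been bounded through the information that the output carries about the training data. Two kinds of such bounds are relevant here.

The first kind measures information about the whole training set. Aminian, Toni and Rodrigues~\cite{ATR} bound every moment of the generalization error by power information, with chi-square information as a special case, and they bound the second moment by mutual information. Tail bounds of this kind are given in~\cite{EGI,HD} and sharpened in~\cite{LFG}. The information measures involved are infinite for a deterministic algorithm with a continuously distributed output. This includes the sample mean, which is the example considered in~\cite{ATR}.

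The second kind measures information about subsets of the training set, which is often finite. Single examples suffice for the expected error~\cite{BZV}, and larger subsets are used in~\cite{HRVG,FZG}. The closest work to ours is that of Harutyunyan, Ver Steeg and Galstyan~\cite{HVG}. They show that single examples cannot control the second moment, whereas pairs give, for losses in $[0,1]$,
\begin{equation}\label{eq:pair}
\E[\gen^2]\le \frac1n+\frac1{n^2}\sum_{i\ne j}\sqrt{2I(W;Z_i,Z_j)}.
\end{equation}
They bound higher moments by the same quantity, and leave its improvement open. For the sample mean, \eqref{eq:pair} is of order $n^{-1/2}$, while the $m$-th moment is $O(n^{-m/2})$. Frey, Zhu and Gastpar~\cite{FZG} rule out high-probability versions of their own bounds, which use Kullback--Leibler divergences on blocks of examples.

Better rates can be had by letting the subsets grow with $n$. However, expanding the $m$-th power of the generalization error produces only terms with at most $m$ examples. We therefore ask: \emph{which of the information measures of~\cite{ATR}, evaluated on subsets of bounded size, bound the $m$-th moment at the correct rate?} We allow any function of these information values, including functions that are not monotone. To our knowledge, the question has not been studied before.

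We obtain the following results.
\begin{enumerate}
\item We bound the $m$-th moment through finite differences, in the subset size, of the chi-square information of at most $m$ examples. For subgaussian losses the bound is never worse than the chi-square bound of~\cite{ATR}. For bounded losses and even $m$, the $m$-th difference alone suffices.
\item We show that mutual information and every other power information give the correct rate for the second moment, and cannot give it for any higher moment.
\item We derive high-probability bounds, and show that they are optimal, up to constants depending on the subset size, for all positive values of the differences.
\item For the Gaussian sample mean, we determine the best rate obtainable for each order of information, each subset size $k\ge2$ and each moment $m\ge2$.
\end{enumerate}

Throughout, $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, $\|X\|_m=(\E|X|^m)^{1/m}$, and $\bar x$ is the average of the coordinates of a vector $x$. Logarithms are natural, and all spaces are standard Borel.

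\section{Problem Formulation}

The training set $S=(Z_1,\dots,Z_n)$ consists of i.i.d.\ examples with law $\mu$. A learning algorithm is a Markov kernel $P_{W|S}$. Given a loss $\ell$, the population risk, the empirical risk and the generalization error are
\[
L_P(w)=\int\ell(w,z)\,\mu(dz),\qquad L_E(w,S)=\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad \gen=L_P(W)-L_E(W,S).
\]
Moments and tails of $\gen$ are taken under $P_{W,S}$.

For $V\subseteq[n]$, let $Z_V=(Z_i)_{i\in V}$, and let $R_V$ be the density of $P_{W,Z_V}$ with respect to $P_W\otimes\mu^{\otimes V}$. Put $f_t(x)=x^t-1$ for $t>1$ and $f_1(x)=x\log x$, and define
\[
I_t(W;Z_V)=\E_{P_W\otimes\mu^{\otimes V}}[f_t(R_V)],
\]
with the value $+\infty$ if there is no density. Thus $I_1$ is mutual information, $I_t$ for $t>1$ is the power information of order $t$, and $I_2$ is chi-square information.

We use two derived quantities.
\begin{itemize}
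\item The \emph{information profile} is $\mathsf I_t(j)=\binom nj^{-1}\sum_{|V|=j}I_t(W;Z_V)$. It is nondecreasing in $j$, and $\mathsf I_t(0)=0$.
\item When $\mathsf I_t(r)<\infty$, the \emph{$r$-th difference} of the profile is
\[
\Delta_{t,r}=\sum_{j=1}^r(-1)^{r-j}\binom rj\,\mathsf I_t(j).
\]
\end{itemize}
For example, $\Delta_{t,1}=\mathsf I_t(1)$ and $\Delta_{t,2}=\mathsf I_t(2)-2\mathsf I_t(1)$. The differences are the unique coefficients in Newton's formula
\begin{equation}\label{eq:newton}
\mathsf I_t(j)=\sum_{r=1}^j\binom jr\Delta_{t,r}.
\end{equation}
We say that an algorithm \emph{realizes} $(\tau_1,\dots,\tau_k)$ at order $t$ if
\[
I_t(W;Z_V)=\sum_{r=1}^k\binom{|V|}{r}\tau_r\qquad\text{for every $V$ with }|V|\le k.
\]
In that case $\Delta_{t,r}=\tau_r$ for $r\le k$.

\section{Bounding Moments from Small Subsets}

Our first result holds under the assumption used in~\cite{ATR}.

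\begin{theorem}\label{thm:subg}
Let $1\le m\le n$ and $\mathsf I_2(m)<\infty$. Then $\Delta_{2,r}\ge0$ for all $r\le m$. If $\ell(w,Z)$ is $\sigma$-subgaussian under $\mu$ for every $w$, then
\[
\big|\E[\gen^m]\big|\le\sqrt{2\,m!}\,\Big(\frac{2\sigma^2}{n}\Big)^{m/2}\sqrt{1+\sum_{r=1}^m\binom nr\Delta_{2,r}}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:subg}. \end{proof}

The bound in \cite[Corollary~1]{ATR} is $\sigma^m(2m/n)^{m/2}e^{m/e}\sqrt{1+I_2(W;S)}$. When $I_2(W;S)$ is finite, \eqref{eq:newton} writes it as a sum of $n$ nonnegative terms, and Theorem~\ref{thm:subg} keeps only the first $m$. Since $2\,m!\le m^me^{2m/e}$, the new bound is never larger. Its proof uses the Hoeffding decomposition~\cite{Hoe} and the projection argument of the low-degree likelihood ratio method~\cite{KWB}.

For bounded losses, the first $m-1$ terms can be dropped as well.

\begin{theorem}\label{thm:bdd}
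Let $\ell$ take values in $[0,1]$, and let $v=\sup_w\Var_\mu(\ell(w,Z))\le1/4$. For every even $m$ with $2\le m\le n$ and $\mathsf I_2(m)<\infty$,
\begin{equation}\label{eq:main}
\|\gen\|_m^2\le v\,\Delta_{2,m}^{1/m}+\frac{8m}{n}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:bdd}. \end{proof}

Proposition~\ref{prop:mean} below shows that the coefficient of $\Delta_{2,m}^{1/m}$ is optimal. The proof of \eqref{eq:main} borrows two tools from the study of limited independence: elementary symmetric polynomials~\cite{SSS} and the location of the zeros of Krawtchouk polynomials~\cite{Lev,DILV1}.

We now turn to the other orders. Each of them controls the second moment in a similar way.

\begin{theorem}\label{thm:second}
For every $t\ge1$ there is a constant $C_t$ such that, if $\ell$ takes values in $[0,1]$, $n\ge2$ and $\mathsf I_t(2)<\infty$, then
\[
\E[\gen^2]\le C_t\Big(\frac1n+\Delta_{t,1}+\sqrt{(\Delta_{t,2})_+}\Big).
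\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:second}. \end{proof}

For the sample mean, this improves the rate $n^{-1/2}$ of \eqref{eq:pair} to $1/n$, still using only pairs. One might expect an extension to higher moments, at least for $t>2$, since a bound on $I_t$ then implies a bound on $I_2$. The next theorem shows that there is none.

\begin{theorem}\label{thm:imposs}
Let $t\ge1$, $t\ne2$ and $k\ge3$. There is $c=c(t,k)>0$ with the following property. Let $\mu$ be atomless, $n\ge k$, $\tau_1,\tau_2>0$ and $\tau_3,\dots,\tau_k\ge0$. Then there are an algorithm realizing $(\tau_1,\dots,\tau_k)$ at order $t$ and a $\{0,1\}$-valued loss such that
\[
P_{W,S}\big(L_E(W,S)=0,\ L_P(W)=\tfrac12\big)\ge c\sqrt{\min(1,\tau_1,\tau_2)}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:imposs}. \end{proof}

Thus, for $t\neq2$, even the exact vanishing of $\Delta_{t,3},\dots,\Delta_{t,k}$ leaves every moment as large as a constant times $\sqrt{\min(1,\tau_1,\tau_2)}$.

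\begin{remark}
The reason is a change of sign. For $1\le t\le2$ the second difference is nonnegative, by the supermodularity established in~\cite{MGY}. We show that for every $t\ne2$ the third difference can be negative. Secret sharing then moves this negative sign to any higher difference. The resulting algorithms cancel the trace that overfitting leaves in the profile.
\end{remark}

\section{From Moments to Optimal High-Probability Bounds}

Theorem~\ref{thm:bdd} gives a single-draw bound at confidence $1-\delta$ from about $\log(1/\delta)$ examples at a time.

\begin{corollary}\label{cor:tail}
Under the assumptions of Theorem~\ref{thm:bdd}, let $m\ge\log(1/\delta)$. With probability at least $1-\delta$,
\[
|\gen|\le e\sqrt{v\,\Delta_{2,m}^{1/m}+8m/n}.
\]
\end{corollary}
\begin{proof} Apply Markov's inequality to $\gen^m$. \end{proof}

By \eqref{eq:newton} and nonnegativity of the differences, $\Delta_{2,m}^{1/m}\le(m/j)\,\mathsf I_2(j)^{1/m}$ for $m\le j\le n$. Taking $j=n$ and $m$ close to $\log((1+I_2(W;S))/\delta)$ recovers \cite[Corollary~3]{ATR} for bounded losses, up to a constant factor.

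For subsets of a fixed size, no substantially better tail bound can be extracted from chi-square information.

\begin{theorem}\label{thm:opt}
Let $k\ge2$, $n\ge k+2$, $\tau_1,\dots,\tau_k>0$ and $0<y\le1/2$, and let $\mu$ be atomless. Define
\[
T(y)=\min\Big\{1,\ \min_{2\le r\le k,\ r\text{ even}}\frac{\sqrt{\tau_r}+n^{-r/2}}{y^r}\Big\}.
\]
There are constants $c_k,C_k>0$, depending only on $k$, such that
\[
c_kT(y)\le\sup P_{W,S}(|\gen|\ge y)\le C_kT(y).
\]
The supremum is over all $[0,1]$-valued losses and all algorithms realizing $(\tau_1,\dots,\tau_k)$ at order $2$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:opt}. \end{proof}

Tightness of the moment method for exactly $k$-wise uniform bits is studied in~\cite{BS,DILV2}. Our lower bound accommodates an arbitrary weight at each level. To keep its density nonnegative, we use the single-level perturbation of the uniform distribution from~\cite{OZ,DILV1}.

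\section{Example: The Gaussian Sample Mean}

Let $\mu$ be the standard Gaussian law on $\mathbb R^d$ and let $W=(Z_1+\dots+Z_n)/n$. For $d=1$ this is the example of~\cite{ATR}. Here $I_t(W;S)=\infty$ for every $t\ge1$, whereas
\[
\mathsf I_2(j)=(1-j/n)^{-d}-1,\qquad j<n.
\]

\begin{proposition}\label{prop:mean}
For the sample mean, every $[0,1]$-valued loss and every even $m$ with $2\le m<n$,
\[
\|\gen\|_m^2\le v\,\frac{d+m}{n-m}\,e^{d/(n-m)}+\frac{8m}n.
\]
Moreover, for each even $m$, \eqref{eq:main} becomes false if $v$ is multiplied by a constant smaller than one, even if $8m$ is replaced by an arbitrary constant.
\end{proposition}
\begin{proof} See Appendix~\ref{app:mean}. \end{proof}

Now let $\mathcal M_n(t,k,m)$ be the supremum of $\E|\gen|^m$ over all $[0,1]$-valued losses and all algorithms for which $I_t(W;Z_V)$ equals its value for the sample mean whenever $|V|\le k$. This is the best guarantee for the sample mean that any bound can deduce from those information values and the range of the loss.

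\begin{corollary}\label{cor:rates}
Fix $d\ge1$, $t\ge1$, $k\ge2$ and $m\ge2$. As $n\to\infty$,
\[
\mathcal M_n(t,k,m)=
\begin{cases}
\Theta\big(n^{-\min(m/2,\ \lfloor k/2\rfloor)}\big), & t=2,\\[2pt]
\Theta\big(n^{-1}\big), & t\ne2.
\end{cases}
\]
\end{corollary}
\begin{proof} See Appendix~\ref{app:mean}. \end{proof}

For even $m\ge4$, the correct rate $n^{-m/2}$ is therefore obtainable if and only if $t=2$ and $k\ge m$.

\section{Conclusion}

On the whole training set, power informations of all orders $t>1$ lead to moment bounds of the same form. On subsets of bounded size, chi-square information controls each even moment from the smallest possible number of examples, while every other order stops at the second moment. Our lower bounds concern a fixed subset size $k$, and they use artificial algorithms that depend on $\mu$ and on the order of the examples. We have not determined how fast $k$ must grow with $n$ before the other orders become useful.

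\appendices

\section{Proof of Theorem~\ref{thm:subg}}\label{app:subg}

In all appendices we write $g_i=L_P(W)-\ell(W,Z_i)$, so that $\gen=\bar g$.

Let $Q=P_W\otimes\mu^{\otimes n}$. For $|U|\le m$, define
\[
H_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}R_V\in L^2(Q).
\]
Since $\E_Q[R_V\mid W,Z_{V'}]=R_{V\cap V'}$, integrating $H_U$ over any $Z_i$ with $i\in U$ gives zero. Hence $H_U$ is orthogonal to every square-integrable function of $(W,Z_V)$ with $U\not\subseteq V$. In particular, the $H_U$ are mutually orthogonal.

M\"obius inversion gives $R_V=\sum_{U\subseteq V}H_U$, with $H_\emptyset=1$. Therefore $I_2(W;Z_V)=\sum_{\emptyset\ne U\subseteq V}\E_QH_U^2$. Averaging over $V$ and comparing with \eqref{eq:newton}, we get
\begin{equation}\label{eq:levels}
\binom nr\Delta_{2,r}=\sum_{|U|=r}\E_QH_U^2\ge0.
\end{equation}

Each term $G$ in the expansion of $\bar g^m$ is a function in $L^2(Q)$ of some $(W,Z_V)$ with $|V|\le m$. Thus $\E G=\E_Q[GR_V]=\E_Q[G\sum_{|U|\le m}H_U]$. Summing the terms and applying Cauchy--Schwarz gives
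\[
|\E[\gen^m]|\le\sqrt{\E_Q[\gen^{2m}]}\ \sqrt{1+\sum_{r=1}^m\binom nr\Delta_{2,r}}.
\]
Finally, $Q(|\gen|>y)\le2e^{-ny^2/(2\sigma^2)}$, which integrates to $\E_Q[\gen^{2m}]\le2\,m!\,(2\sigma^2/n)^m$.

\section{Proof of Theorem~\ref{thm:bdd}}\label{app:bdd}

Let $e_r(x)=\sum_{|U|=r}\prod_{i\in U}x_i$. On $\{\pm1\}^n$ we have $n\bar x\,e_r=(r+1)e_{r+1}+(n-r+1)e_{r-1}$. It follows that $r!\,e_r(x)/n^r=K_r(\bar x)$, where the monic Krawtchouk polynomials $K_r$ are defined by
\[
K_0=1,\qquad K_1(u)=u,\qquad K_{r+1}(u)=uK_r(u)-\frac{r(n-r+1)}{n^2}K_{r-1}(u).
\]
So $K_r$ is the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and off-diagonal entries in $[0,\sqrt{r/n}]$. Its zeros are therefore real and at most $2\sqrt{r/n}$ in absolute value. For even $r$ the polynomial is even, so $K_r(u)=\prod_{j=1}^{r/2}(u^2-\lambda_j^2)$ with $0\le\lambda_j^2\le4r/n$. Consequently, for even $r\ge2$ and all real $u$,
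\begin{equation}\label{eq:kraw}
K_r(u)\ge\Big(u^2-\frac{4r}n\Big)_+^{r/2}-\Big(\frac{4r}n\Big)^{r/2},\qquad |K_r(u)|\le\Big(u^2+\frac{4r}n\Big)^{r/2}.
\end{equation}

Given $(W,S)$, draw independent signs $X_i$ with means $g_i\in[-1,1]$. By Jensen's inequality, $\|\gen\|_m\le\|\bar X\|_m$.

Let $|U|=m$ and $g_U=\prod_{i\in U}g_i$. Under $Q$, the function $g_U$ is orthogonal to $R_V$ for every $V\subsetneq U$, and $\E_Qg_U^2\le v^m$. Hence
\[
\E\prod_{i\in U}X_i=\E_Q[g_UR_U]=\E_Q[g_UH_U]\le v^{m/2}\sqrt{\E_QH_U^2}.
\]
Summing over $U$ and using Cauchy--Schwarz with \eqref{eq:levels} gives
\[
\E K_m(\bar X)\le\frac{m!}{n^m}\binom nm v^{m/2}\sqrt{\Delta_{2,m}}\le v^{m/2}\sqrt{\Delta_{2,m}}.
\]
Now apply Minkowski's inequality, \eqref{eq:kraw} and the subadditivity of $x\mapsto x^{2/m}$:
\[
\|\bar X\|_m^2\le\frac{4m}n+\Big\|\Big(\bar X^2-\frac{4m}n\Big)_+\Big\|_{m/2}
\le\frac{4m}n+\Big(v^{m/2}\sqrt{\Delta_{2,m}}+\Big(\frac{4m}n\Big)^{m/2}\Big)^{2/m}
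\le\frac{8m}n+v\Delta_{2,m}^{1/m}.
\]

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

Constants $C$ depend only on $t$. Fix $w$, and let $P$ be the law of $S$ given $W=w$. Let $p_i$ and $p_{ij}$ be the densities of its marginals $P_i$ and $P_{ij}$ with respect to $\mu$ and $\mu^{\otimes2}$. Put
\[
D_i=\int f_t(p_i)\,d\mu,\qquad \Gamma_{ij}=\int f_t(p_{ij})\,d\mu^{\otimes2}-D_i-D_j.
\]
These are finite for almost every $w$. Their averages over $w$ and over the indices are $\Delta_{t,1}$ and $\Delta_{t,2}$. We will find $B_{ij}\ge0$ such that
\begin{align}
\sum_{i\ne j}B_{ij}&\le\sum_{i\ne j}\Gamma_{ij}+C\sum_iD_i,\label{eq:B1}\\
\E_P[g_ig_j]&\le C\big(D_i+D_j+\sqrt{B_{ij}}\big)\qquad(i\ne j).\label{eq:B2}
\end{align}
Averaging and Jensen's inequality then give
\[
\E[\gen^2]\le 1/n+C\Delta_{t,1}+C\sqrt{(\Delta_{t,2})_++C\Delta_{t,1}/n}.
\]
This proves the theorem, because $\sqrt{\Delta_{t,1}/n}\le\Delta_{t,1}+1/n$.

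For $t=1$, take $B_{ij}=\Gamma_{ij}$, which is the mutual information of $Z_i$ and $Z_j$ under $P$. Then \eqref{eq:B2} follows from Pinsker's inequality.

From now on $t>1$. Let $\phi(x)=x^t-1-t(x-1)\ge0$, so that $D_i=\int\phi(p_i)\,d\mu$.

\emph{Step 1: truncation.} Define $M_0$ by $M_0^{t-1}=2t$. Let $M$ be the smallest number in $[M_0,\infty)$ for which the probabilities $\pi_i=P_i(p_i>M)$ satisfy $\sum_i\pi_i\le4t$. Put
\[
\tilde p_i=\min(p_i,M),\qquad u_i=\tilde p_i^{\,t-1}-1,\qquad a_i=\E_Pu_i,\qquad s_i=\E_P\big[\tilde p_i^{\,t-1}\mathbf 1\{p_i\ge M_0\}\big].
\]
Since $\int(p_i-1)\,d\mu=0$, we have $a_i=\int[p_i(\tilde p_i^{\,t-1}-t)+t-1]\,d\mu$. The integrand equals $\phi(p_i)$ where $p_i<M_0$, and it is at least $p_i\tilde p_i^{\,t-1}/2$ elsewhere. Thus $0\le s_i/2\le a_i\le D_i$.

On $[0,M_0]$ we have $x(x^{t-1}-1)^2\le C\phi(x)$. Hence $\E_Pu_i^2\le CD_i+M^{t-1}s_i$. If $M=M_0$, the last term is at most $4tD_i$. If $M>M_0$, minimality gives $\sum_iP_i(p_i\ge M)\ge4t$, and so $4tM^{t-1}\le\sum_is_i$. In both cases,
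\begin{equation}\label{eq:trunc}
t\sum_i\E_Pu_i^2\le\Big(\sum_ia_i\Big)^2+C\sum_iD_i.
\end{equation}

\emph{Step 2: proof of \eqref{eq:B1}.} Let $r_i=\max(1,p_i/M)$ and $d\tilde\mu_i=r_i\,d\mu$. The measure $\tilde\mu_i$ has mass at most $1+\pi_i$. With respect to these measures, $P_i$ has density $\tilde p_i$ and $P_{ij}$ has density $\tilde p_{ij}=p_{ij}/(r_ir_j)$. We use three facts:
\begin{gather*}
(r_ir_j)^{t-1}\ge1+(r_i^{t-1}-1)+(r_j^{t-1}-1),\\
\int\tilde p_{ij}^{\,t}\,d\tilde\mu_j\ge(1+\pi_j)^{1-t}\tilde p_i^{\,t}\ge(1-t\pi_j)\tilde p_i^{\,t},\qquad
\int(r_i^{t-1}-1)\tilde p_i^{\,t}\,d\tilde\mu_i=D_i-a_i.
\end{gather*}
The second follows from Jensen's inequality. Together they give
\begin{align*}
\int p_{ij}^t\,d\mu^{\otimes2}&=\iint\tilde p_{ij}^{\,t}(r_ir_j)^{t-1}\,d\tilde\mu_i\,d\tilde\mu_j\\
&\ge\iint\tilde p_{ij}^{\,t}\,d\tilde\mu_i\,d\tilde\mu_j+(1-t\pi_j)(D_i-a_i)+(1-t\pi_i)(D_j-a_j).
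\end{align*}
Let $\varrho=dP_{ij}/d(P_i\otimes P_j)$, and define $B_{ij}=\E_{P_i\otimes P_j}[(\tilde p_i\tilde p_j)^{t-1}\phi(\varrho)]$. From $\varrho^t=1+t(\varrho-1)+\phi(\varrho)$ we obtain
\[
\iint\tilde p_{ij}^{\,t}\,d\tilde\mu_i\,d\tilde\mu_j=\E_{P_i\otimes P_j}[(\tilde p_i\tilde p_j)^{t-1}\varrho^t]=(1+a_i)(1+a_j)+t\,\Cov_P(u_i,u_j)+B_{ij}.
\]
Therefore
\[
\Gamma_{ij}\ge B_{ij}+a_ia_j+t\,\Cov_P(u_i,u_j)-t(\pi_jD_i+\pi_iD_j).
\]
Since $\Var_P(\sum_iu_i)\ge0$,
\[
\sum_{i\ne j}\big(a_ia_j+t\,\Cov_P(u_i,u_j)\big)\ge\Big(\sum_ia_i\Big)^2-t\sum_i\E_Pu_i^2.
\]
Now \eqref{eq:trunc} and $\sum_i\pi_i\le4t$ yield \eqref{eq:B1}.

\emph{Step 3: proof of \eqref{eq:B2}.} Let $g_i'=g_i\mathbf 1\{p_i\ge1/2\}$. We have $P_i(p_i<1/2)\le D_i/\phi(1/2)$. So replacing $g_ig_j$ by $g_i'g_j'$ changes the expectation by at most $C(D_i+D_j)$.

The inequality $(x-1)^2\le C(x+1)\phi(x)$ and Cauchy--Schwarz give $|\E_Pg_i|\le\int|p_i-1|\,d\mu\le C\sqrt{D_i}$. As $|g_i'|\le1$, it follows that $|\E_Pg_i'|\le C\sqrt{D_i}$. The same inequality gives
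\[
|\Cov_P(g_i',g_j')|\le\E_{P_i\otimes P_j}\big[\mathbf 1\{p_i,p_j\ge1/2\}\,|\varrho-1|\big]\le C\sqrt{B_{ij}}.
\]
These estimates prove \eqref{eq:B2}.

\section{Proof of Theorem~\ref{thm:imposs}}\label{app:imposs}

Since $\mu$ is atomless, each example can be mapped to a uniform variable on $[0,1)$, and hence to any finite collection of independent uniform variables.

Call an algorithm \emph{homogeneous} if $I_t(W;Z_V)$ depends only on $|V|$. A \emph{mixture} of algorithms chooses one of them independently of $S$, runs it, and outputs both its name and its result. The information of a mixture is the weighted average of the informations of its components, and the same holds for the differences. We set the loss to zero on components for which none is specified.

Densities $\varphi$ on $\{\pm1\}^n$ are taken with respect to the uniform law. We write $\varphi_V$ for a marginal density and $\E_x$ for the uniform average. Lemmas~\ref{lem:fill} and~\ref{lem:transfer} hold for every $t\ge1$.

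\begin{lemma}\label{lem:fill}
Suppose a homogeneous algorithm satisfies $\Delta_{t,r}\le2\tau_r$ for all $r\le k$. Then some mixture that runs it with probability $1/2$ realizes $(\tau_1,\dots,\tau_k)$ at order $t$.
\end{lemma}
\begin{proof}
Map each $Z_i$ to a uniform $U_i\in\mathbb R/\mathbb Z$. Choose a uniformly random set $A$ of size $r$, and output $A$ together with $\sum_{i\in A}U_i+\xi$, where $\xi$ is independent and uniform on $[0,\epsilon]$.

Given $A$, the information about $Z_V$ is zero unless $A\subseteq V$. In that case it is $\epsilon^{1-t}-1$, or $\log(1/\epsilon)$ if $t=1$. By choosing $\epsilon\in(0,1]$, we can thus make $I_t(W;Z_V)=h\binom{|V|}r$ for any prescribed $h\ge0$. For each $r\le k$, run this algorithm with probability $1/(2k)$ and $h=2k(\tau_r-\Delta_{t,r}/2)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $X$ have a permutation-invariant density $\varphi$ on $\{\pm1\}^n$, and let $\epsilon>0$. There are a homogeneous algorithm and a $\{0,1\}$-valued loss with $L_P\equiv1/2$ such that, for all $V\subseteq[n]$ and all Borel sets $E$,
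\[
|I_t(W;Z_V)-\E_xf_t(\varphi_V)|\le\epsilon,\qquad P_{W,S}(\gen\in E)\ge\tfrac12\Pr(\bar X/2\in E).
\]
\end{lemma}
\begin{proof}
Map each example $z$ to a uniform pair $(a,\xi)\in[N]\times\{\pm1\}$. For $w\in\{\pm1\}^N$, let $\ell(w,z)=(1-w_a\xi)/2$. Draw $X$ independently of $S$. If $a_1,\dots,a_n$ are distinct, set $W_{a_i}=\xi_iX_i$ and choose the other coordinates uniformly. Otherwise choose $W$ uniformly.

When the $a_i$ are distinct, $\gen=\bar X/2$, and this event has probability tending to one as $N\to\infty$. Moreover $P_W$ is uniform, and
\[
R_V=1+\pi_V\,\mathbf 1\{(a_i)_{i\in V}\text{ distinct}\}\,\big(\varphi_V((w_{a_i}\xi_i)_{i\in V})-1\big).
\]
Here $\pi_V$ is the probability that all the $a_i$ are distinct, given that those indexed by $V$ are. Since $\pi_V\to1$, it suffices to take $N$ large.
\end{proof}

For a bounded random variable $\Theta$ and small $\eta>0$, consider the consistent family of densities
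\begin{equation}\label{eq:mixprod}
\psi_j(x)=\E_\Theta\prod_{i=1}^j(1+\eta\Theta x_i),\qquad j\ge0.
\end{equation}
Let $\Phi(j)=\E_xf_t(\psi_j)$, and define the differences $\omega_r$ by $\Phi(j)=\sum_{r\ge1}\binom jr\omega_r$. The next lemma is where $t\ne2$ enters.

\begin{lemma}\label{lem:third}
For $t\ge1$, $t\ne2$, one can choose $\Theta$ so that, as $\eta\to0$, $\omega_3=\Lambda\eta^6+O(\eta^8)$ with $\Lambda<0$, and $\omega_r=O(\eta^8)$ for each fixed $r\ge4$.
\end{lemma}
\begin{proof}
Let $\theta_i=\E\Theta^i$. Then $\psi_j=1+\sum_{\emptyset\ne A\subseteq[j]}\eta^{|A|}\theta_{|A|}\prod_{i\in A}x_i$. Expanding $f_t$ at $1$ gives a series that converges absolutely for small $\eta$:
\[
\Phi(j)=\sum_{l\ge1}\frac{f_t^{(l)}(1)}{l!}\sum_{(A_1,\dots,A_l)}\ \prod_{s=1}^l\eta^{|A_s|}\theta_{|A_s|}.
\]
The inner sum is over tuples of nonempty subsets of $[j]$ that cover each point an even number of times. By inclusion--exclusion, $\omega_r$ is the same series restricted to tuples whose union is $[r]$. Every point is then covered at least twice, so $\omega_r=O(\eta^{2r})$. Also $\omega_3=\Lambda\eta^6+O(\eta^8)$, where the polynomial $\Lambda(\theta_1,\theta_2,\theta_3)$ collects the tuples that cover each point of $[3]$ exactly twice.

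\emph{Case $1\le t<2$.} Let $\Theta$ be a fair sign. Only the six orderings of $\{1,2\},\{1,3\},\{2,3\}$ contribute, so $\Lambda=f_t'''(1)<0$.

\emph{Case $t>2$.} Let $\beta=t(t-1)/2$. For $\Theta\equiv1$ we have $\Phi(j)=(1+\beta\eta^2+O(\eta^4))^j-1$, with a base that does not depend on $j$. Hence $\Lambda(1,1,1)=\beta^3$.

The tuples involving $\theta_3$ consist of $[3]$ together with a partition of $[3]$. They contribute
\[
\beta\theta_3^2+3f_t'''(1)\,\theta_3\theta_2\theta_1+f_t^{(4)}(1)\,\theta_3\theta_1^3.
\]
Since $2\beta+3f_t'''(1)+f_t^{(4)}(1)=2\beta(t-1)^2$, it follows that
\[
\Lambda(1,1,1+y)=\beta^3+2\beta(t-1)^2y+\beta y^2.
\]
At $y=-(t-1)^2$ this equals $\beta(\beta^2-(t-1)^4)$, which is negative because $t>2$.

Let $\Theta=-L$ with probability $(t-1)^2/L^3$, and $\Theta=1$ otherwise. As $L\to\infty$, its first three moments tend to $(1,1,1-(t-1)^2)$. So $\Lambda<0$ for a sufficiently large fixed $L$.
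\end{proof}

\begin{lemma}\label{lem:neg}
Let $t\ge1$, $t\ne2$ and $k\ge3$. There is a vector $(\kappa_1,\dots,\kappa_k)$ with $\kappa_3,\dots,\kappa_k<0$ that is realized at order $t$ by a homogeneous algorithm for every $n\ge k$.
\end{lemma}
\begin{proof}
Fix $3\le m\le k$ and put $a=m-3$. We first move the negative third difference to position $m$.

For each $A\subseteq[n]$ of size $a$ and each $i\notin A$, extract one fresh fair sign from every example indexed by $A\cup\{i\}$. Let $s_{A,i}$ be the product of these signs. No sign is used for two different pairs $(A,i)$. Independently for each $A$, proceed as follows. With probability $\lambda$, draw $(X_{A,i})_{i\notin A}$ from the density $\psi_{n-a}$ in \eqref{eq:mixprod}, with $\Theta$ as in Lemma~\ref{lem:third}, and set $W_A=(s_{A,i}X_{A,i})_{i\notin A}$. Otherwise let $W_A$ be a blank symbol. Output $W=(W_A)_A$.

Let $|V|=j$. If $A\not\subseteq V$, every $s_{A,i}$ contains its own sign from outside $V$, so $W_A$ is independent of $Z_V$. If $A\subseteq V$, then $Z_V$ determines $s_{A,i}$ for $i\in V\setminus A$ and leaves the others independent and uniform. In that case $I_t(W_A;Z_V)=\lambda\Phi(j-a)$.

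Different sets $A$ use independent signs and independent randomness, so $R_V$ factorizes over $A$. The algorithm is thus homogeneous. Its profile vanishes for $j<a$, and for $j\ge a$ it is
\[
\mathsf I_t(j)=\big(1+\lambda\Phi(j-a)\big)^{\binom ja}-1\quad(t>1),\qquad \mathsf I_1(j)=\lambda\binom ja\Phi(j-a).
\]
These expressions do not depend on $n$. The identity $\binom ja\binom{j-a}r=\binom{a+r}a\binom j{a+r}$ gives
\[
\Delta_{t,r}=\lambda\binom ra\omega_{r-a}+O(\lambda^2),\qquad a<r\le k.
\]
Given $\epsilon>0$, choose first $\eta$ and then $\lambda$ small. By Lemma~\ref{lem:third},
\begin{equation}\label{eq:gadget}
\Delta_{t,m}<0,\qquad|\Delta_{t,r}|\le\epsilon|\Delta_{t,m}|\quad\text{for }m<r\le k.
\end{equation}

Now start from $\kappa=0$ and treat $m=k,k-1,\dots,3$ in turn. At step $m$, add to $\kappa$ the difference vector of the algorithm above, multiplied by $(1+|\kappa_m|)/|\Delta_{t,m}|$. This makes coordinate $m$ negative. By \eqref{eq:gadget}, it changes each higher coordinate by at most $\epsilon(1+|\kappa_m|)$, so those stay negative if $\epsilon$ is small enough. At the end, divide $\kappa$ by the sum of the multipliers. The result is the difference vector of a mixture.
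\end{proof}

We can now prove the theorem. All constants depend only on $t$ and $k$. For $0<\rho\le1/2$, let
\[
\varphi(x)=1-\rho+\rho\,2^n\mathbf 1\{x=(1,\dots,1)\}.
\]
For $|V|\le k$, the marginal $\varphi_V$ has mean one, takes values in $[1/2,2^k]$, and satisfies $|\varphi_V-1|\le2^k\rho$. Taylor's theorem gives $0\le\E_xf_t(\varphi_V)\le C\rho^2$. Lemma~\ref{lem:transfer}, with $\epsilon=\rho^2$, then provides a homogeneous algorithm with
\[
|\Delta_{t,r}|\le C_1\rho^2\quad(r\le k),\qquad P_{W,S}(L_E=0,\ L_P=\tfrac12)\ge\rho/2.
\]

Let $\gamma=\min_{3\le r\le k}|\kappa_r|$. Run this algorithm with probability $1/2$, the algorithm of Lemma~\ref{lem:neg} with probability $C_1\rho^2/\gamma$, and a constant algorithm otherwise. This mixture has $\Delta_{t,r}\le0$ for $3\le r\le k$, and $\Delta_{t,1},\Delta_{t,2}\le C_2\rho^2$.

Take $\rho=c_0\sqrt{\min(1,\tau_1,\tau_2)}$, with $c_0\le1/2$ so small that $C_1c_0^2/\gamma\le1/2$ and $C_2c_0^2\le2$. Then Lemma~\ref{lem:fill} applies. The resulting algorithm realizes $(\tau_1,\dots,\tau_k)$, and it has $L_E=0$ and $L_P=1/2$ with probability at least $\rho/8$.

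\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

The upper bound follows from Theorem~\ref{thm:bdd} and Markov's inequality.

For the lower bound, put $b=\min(1,4y)$ and $\epsilon=T(b)$, so that $4^{-k}T(y)\le\epsilon\le1$. Let $q$ be the largest even integer in $[0,k]$ with $\epsilon(b\sqrt n)^q\le2$. The same inequality then holds with any exponent in $[0,q]$. For even $r$ with $q<r\le k$, we have $2n^{-r/2}<\epsilon b^r\le\sqrt{\tau_r}+n^{-r/2}$. Hence
\begin{equation}\label{eq:slack}
n^{-r/2}\le\epsilon b^r/2\le\sqrt{\tau_r}.
\end{equation}

Let $h_r=n^{-r/2}e_r=n^{r/2}K_r(\bar x)/r!$. Writing \eqref{eq:kraw} in the variable $\sqrt n\,\bar x$ shows that
\[
\sum_{0\le r\le q,\ r\text{ even}}|h_r|\le h_{q+2}+B
\]
for a constant $B\ge2$ depending only on $k$. Put $\gamma=1/(2B)$, and define
\begin{align*}
\psi&=\tfrac12\prod_i(1+bx_i)+\tfrac12\prod_i(1-bx_i)=\sum_{r\text{ even}}b^re_r,\\
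\varphi&=1+\gamma\Big(\epsilon\sum_{r>q,\ r\text{ even}}b^re_r+2h_{q+2}\Big).
\end{align*}
Then $\E_x\varphi=1$, and
\[
\varphi=\gamma\epsilon\psi+1+\gamma\Big(2h_{q+2}-\sum_{0\le r\le q,\ r\text{ even}}\epsilon(b\sqrt n)^rh_r\Big)\ge\gamma\epsilon\psi\ge0.
\]
So $\varphi$ is a permutation-invariant density.

For $1\le r\le k$, the coefficient of $e_r$ in $\varphi$ is zero if $r$ is odd or $r\le q$. Otherwise, by \eqref{eq:slack}, it lies between $0$ and $4\gamma\sqrt{\tau_r}\le\sqrt{\tau_r}$. By Parseval's identity, the squares of these coefficients are the differences of the function $|V|\mapsto\E_xf_2(\varphi_V)$. As every $\tau_r$ is positive, Lemma~\ref{lem:transfer} gives a homogeneous algorithm with $\Delta_{2,r}\le2\tau_r$. Lemma~\ref{lem:fill} then gives one that realizes $(\tau_1,\dots,\tau_k)$ and satisfies
\[
P_{W,S}(|\gen|\ge y)\ge\tfrac14\gamma\epsilon\,\Pr\nolimits_\psi(|\bar X|\ge2y).
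\]

If $b=1$, the last probability is one. Otherwise $2y=b/2$. Under $\psi$ we have $\E\bar X^2=b^2+(1-b^2)/n\ge\max(b^2,1/n)$ and $\E\bar X^4\le C(b^4+n^{-2})$. The Paley--Zygmund inequality therefore bounds that probability below by an absolute constant.

\section{Proofs of Proposition~\ref{prop:mean} and Corollary~\ref{cor:rates}}\label{app:mean}

Let $|V|=j<n$. The sample mean depends on $Z_V$ only through $\sum_{i\in V}Z_i$, and the two have correlation $\sqrt{j/n}$ in each coordinate. After standardization and a rotation, each coordinate gives two independent Gaussians with variances $s=1\pm\sqrt{j/n}$. For $t>1$, the density of $\mathcal N(0,s)$ with respect to $\mathcal N(0,1)$ has $t$-th moment $s^{-(t-1)/2}(t-(t-1)s)^{-1/2}$, provided that $(t-1)s<t$. Hence, when $(t-1)^2j<n$, we have $I_t(W;Z_V)=G_t(j/n)$, where
\[
G_t(x)=(1-x)^{-d(t-1)/2}\big(1-(t-1)^2x\big)^{-d/2}-1\quad(t>1),\qquad G_1(x)=-\tfrac d2\log(1-x).
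\]
By the mean value theorem for finite differences,
\begin{equation}\label{eq:mvt}
\Delta_{t,r}=n^{-r}G_t^{(r)}(\xi)\quad\text{for some }\xi\in(0,r/n).
\end{equation}

\emph{Proposition~\ref{prop:mean}.} We have $G_2^{(m)}(\xi)=d(d+1)\cdots(d+m-1)(1-\xi)^{-d-m}$. So \eqref{eq:mvt} gives
\[
\Delta_{2,m}^{1/m}\le\frac{d+m}{n-m}\Big(1-\frac mn\Big)^{-d/m}\le\frac{d+m}{n-m}\,e^{d/(n-m)},
\]
and the first claim follows from Theorem~\ref{thm:bdd}.

For the second claim, let
\[
\ell(w,z)=\chi(\langle w/|w|,z\rangle),\qquad \chi(x)=\frac12-\frac{\max(-B,\min(x,B))}{2B}.
\]
With $Y\sim\mathcal N(0,1)$, we have $v=\Var\,\chi(Y)$. Given $W$, the variable $\langle W/|W|,Z_i\rangle$ has law $\mathcal N(|W|,1-1/n)$. A first-order expansion in the mean gives
\[
\E[\gen]=-\E[Y\chi(Y)]\,\E|W|+O(d/n).
\]
Fix $m$ and $B$, and let $d\to\infty$ with $d/n\to0$. Then $\E|W|\sim\sqrt{d/n}$, so
\[
\|\gen\|_m^2\ge(1-o(1))\,\E[Y\chi(Y)]^2\,d/n.
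\]
On the other hand, $\Delta_{2,m}^{1/m}\le(1+o(1))\,d/n$ and $1/n=o(d/n)$. The claim follows because $\E[Y\chi(Y)]^2/v\to1$ as $B\to\infty$.

\emph{Corollary~\ref{cor:rates}.} We have $G_t^{(r)}(0)>0$ for every $r\ge1$. By \eqref{eq:mvt}, for large $n$ the sample mean realizes a vector with positive entries $\tau_r=\Theta(n^{-r})$.

Let $t\ne2$. Theorem~\ref{thm:second} and $|\gen|\le1$ give the upper bound $O(1/n)$. Theorem~\ref{thm:imposs}, applied with $\max(k,3)$ in place of $k$, gives the lower bound.

Let $t=2$ and $k'=2\lfloor k/2\rfloor$. Theorem~\ref{thm:bdd} gives $\|\gen\|_{k'}=O(n^{-1/2})$. This implies the upper bound, by monotonicity of norms if $m\le k'$ and by $|\gen|\le1$ if $m>k'$. Finally, Theorem~\ref{thm:opt} with $y=n^{-1/2}$ and with $y=1/2$ gives lower bounds of order $n^{-m/2}$ and $n^{-k'/2}$, respectively.

\end{document}
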